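\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}_p}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Dm}{\Delta_{\max}}
\begin{document}
\title{Homogeneity Test of Stationary Covariance Matrices without Normality, Mixing or Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a version of Box's $M$ test for the equality of the covariance matrices of $k$ stationary processes observed at $p$ time points. The only distributional assumption is that, for some $r>2$, the $L^r$ norms of linear combinations are comparable to their standard deviations. There is no mixing, trace or eigenvalue condition, and no relation between $p$ and the sample sizes. The test detects, uniformly, all alternatives in which a fixed fraction of the relative eigenvalues stays away from one, and the number of subjects it needs does not depend on $p$. For sub-Gaussian data it is minimax rate-optimal. For normal data with $n$ subjects in all, the minimax separation has a sharp transition: it is of order $p/n$ when $n<p/2$, and of order $\sqrt p/n$ when $n\ge(1/2+\epsilon)p$.
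\end{abstract}

\section{Introduction}

Longitudinal and physiological studies often record a long series on each of a small number of subjects. Before several groups are pooled or compared, one has to decide whether their series fluctuate in the same way. Such data are seldom normal, and their covariance matrices can be very ill conditioned. Long memory and periodic components produce large eigenvalues, while filtering and fast sampling produce small ones.

For $k\ge2$ populations with $p\times p$ covariance matrices $\Sigma_i$ and sample sizes $n_i$, the hypotheses are
\begin{equation}\label{hyp}
H_0:\Sigma_1=\dots=\Sigma_k\qquad vs\qquad H_1:\Sigma_i\ne\Sigma_j\ \text{ for some } i,j.
\end{equation}
The $M$ test of Box (1949) is affine invariant, so the conditioning of the $\Sigma_i$ plays no role in it. It needs nonsingular sample covariance matrices, as does its non-normal theory in D\"ornemann (2022). Schott (2007), Srivastava and Yanagihara (2010), Li and Chen (2012) and Ahmad (2017) allow $p>n_i$. Their tests give up affine invariance and require conditions on traces of powers of the $\Sigma_i$.

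For stationary processes, Dette and Paparoditis (2009) compare smoothed periodograms. Butucea and Zgheib (2016) obtain sharp minimax tests of $\Sigma=I$ for normal data with decaying covariances. Nadin, Krivobokova and Enikeeva (2026) give a rate-optimal two-sample test for normal processes whose spectral densities are H\"older continuous and bounded away from zero and infinity. Eldar et al.\ (2020) estimate an arbitrary Toeplitz matrix from normal data, but their error is measured against the largest eigenvalue and says little about directions of small variance.

Our starting point is Qayed and Han (2020). They proposed to use stationarity to obtain an $M$ test for large $p$ and small $n_i$ that needs neither normality nor trace conditions and has uniformly high power. Their statistic $L_k$ replaces each determinant in $M$ by the sum of the entries of the matrix. They derive a $\chi^2_{k-1}$ null limit for weakly dependent processes with $r>2$ moments when $p\ge c\,n_{\max}^{3r/(r-2)}$. However, $L_k$ examines a single direction. For normal data its power equals its size whenever the $k$ numbers $\mathbf 1^T\Sigma_i\mathbf 1$ agree.

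We show that their aim can be reached over the whole cone of positive definite Toeplitz matrices, with $r>2$ moments, without weak dependence, and for every $p$. We also find the exact cost of dropping eigenvalue conditions for normal data. It is a factor $\sqrt p$ in the separation when the total sample size is below $p/2$, and a constant factor once it exceeds $(1/2+\epsilon)p$.

Section 2 describes the model and the test. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

\section{The stationary model and a bounded $M$ test}

Let $\T$ be the set of real positive definite $p\times p$ Toeplitz matrices. In group $i$ we observe $n_i$ independent copies $X^{(i)}_l$ of a centered column vector with covariance matrix $\Sigma_i\in\T$. The groups are independent, and their distributions may differ even under $H_0$. Put
\[
S_i=\frac1{n_i}\sum_{l=1}^{n_i}X^{(i)}_lX^{(i)T}_l,\qquad n=\sum_in_i,\qquad n_{\min}=\min_in_i.
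\]
For a centered vector $X$ with covariance matrix $\Sigma$, our basic assumption is that, for some $2<r\le4$ and $K\ge1$,
\begin{equation}\label{mom}
(\E|a^TX|^r)^{1/r}\le K(a^T\Sigma a)^{1/2},\qquad a\in\R^p.
\end{equation}
We also consider the stronger sub-Gaussian assumption
\begin{equation}\label{sg}
\Prob\big(|a^TX|>tK(a^T\Sigma a)^{1/2}\big)\le2e^{-t^2/2},\qquad a\in\R^p,\ t>0,
\end{equation}
which normal vectors satisfy with $K=1$. Both assumptions are preserved by linear filtering, with the same $K$. Condition (\ref{mom}) holds, with $K$ independent of $p$, in the following cases.
\begin{enumerate}
\item[(i)] Linear processes with arbitrary square summable coefficients and i.i.d.\ innovations in $L^r$. This follows from the Marcinkiewicz--Zygmund inequality.
\item[(ii)] The G-stationary processes $X_t=G(\dots,\varepsilon_{t-1},\varepsilon_t,\varepsilon_{t+1},\dots)$ of Qayed and Han, when the spectral density is bounded below, and all linear filters of these. Indeed, Burkholder's inequality gives $\|\sum_ta_tX_t\|_{L^r}\le C\Theta|a|$, where $\Theta$ is the sum of the $L^r$ physical dependence coefficients of Wu (2005).
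\item[(iii)] Centered polynomials of bounded degree in any stationary Gaussian process. This follows from hypercontractivity.
\end{enumerate}

If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $A^{-1}B$, define
\begin{equation}\label{delta}
\Delta(A,B)=\tr\big[\{(A+B)^{-1}(B-A)\}^2\big]=\sum_{j=1}^p\Big(\frac{\lambda_j-1}{\lambda_j+1}\Big)^2,
\end{equation}
and let $\Dm=\max_{i,j}\Delta(\Sigma_i,\Sigma_j)$. The quantity $\Delta$ is affine invariant and lies in $[0,p)$. It is the population form of the two-sample criterion of Nagao (1973). With $t_j=(\lambda_j-1)/(\lambda_j+1)$, the population form of $M$ for two equal groups is proportional to $-\sum_j\log(1-t_j^2)$, whereas $\Delta=\sum_jt_j^2$. Remark 3.2 explains why a bounded version is necessary.

Let $\ell_S(A)=\log|A|+\tr(A^{-1}S)$. For known means, Box's statistic can be written as
\[
M=\inf_A\sum_in_i\sup_B\{\ell_{S_i}(A)-\ell_{S_i}(B)\},
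\]
where $A$ and $B$ run over all positive definite matrices. With $A_t=A+t(B-A)$,
\[
\ell_S(A)-\ell_S(B)=\int_0^1\tr\big[A_t^{-1}(B-A)A_t^{-1}(S-A_t)\big]\,dt .
\]
We replace this integral by half of its integrand at $t=1/2$, namely
\[
T_S(A,B)=\tr\big[(A+B)^{-1}(B-A)(A+B)^{-1}(2S-A-B)\big].
\]
This function is antisymmetric in $(A,B)$, and it is bounded in $B$ even when $S$ is singular. Our statistic is
\begin{equation}\label{stat}
M^*=\inf_{A\in\T}\ \sum_{i=1}^k\ \sup_{B\in\T}T_{S_i}(A,B).
\end{equation}
It is finite for all $n_i\ge1$, and it is measurable because it is semialgebraic in the data. For $\delta>0$, the test $\phi_\delta$ rejects $H_0$ when $M^*>\delta/16$. The idea of putting a bounded antisymmetric comparison in place of a log-likelihood ratio comes from the $\rho$-estimators of Baraud, Birg\'e and Sart (2017).

\section{Main results}

The \emph{errors at separation $\delta$} of a test are its probability of rejection under $H_0$ and its probability of acceptance when $\Dm\ge\delta$.

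\medskip\noindent
\textbf{Theorem 3.1.} \textit{Let every population satisfy (\ref{mom}), with $\Sigma_i\in\T$. For all $p,k,n_1,\dots,n_k$ and $\delta>0$, both errors of $\phi_\delta$ at separation $\delta$ are at most
\[
CK^2\,\frac p\delta\,\sum_{i=1}^kn_i^{-(r-2)/r},
\]
where $C$ is a universal constant.}

\medskip
Thus, for error probabilities $\alpha$ and alternatives $\Dm\ge\epsilon p$, it is enough to have $(CK^2k/(\alpha\epsilon))^{r/(r-2)}$ subjects in each group. The following choice of critical value does not involve $K$, $r$ or $\epsilon$.

\medskip\noindent
\textbf{Corollary 3.1.} \textit{Fix $k$, $K$, $r$ and $\epsilon>0$, and take $\delta=p/\log n_{\min}$. As $n_{\min}\to\infty$, the size of $\phi_\delta$ tends to $0$ and its power on $\{\Dm\ge\epsilon p\}$ tends to $1$. The convergence is uniform in $p$, in $\Sigma_1,\dots,\Sigma_k\in\T$, and in the distributions satisfying (\ref{mom}).}

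\medskip\noindent
\textbf{Example 1.} Let $\Pi$ be the circulant projection onto the Fourier frequencies in $[\pi/2,3\pi/2]$. Put $\Sigma_1=I-\Pi+\sigma\Pi$ and $\Sigma_2=I-\Pi+2\sigma\Pi$. Then $\mathbf 1^T\Sigma_1\mathbf 1=\mathbf 1^T\Sigma_2\mathbf 1$, and $\Sigma_1-\Sigma_2\to0$ as $\sigma\to0$. But $\Delta(\Sigma_1,\Sigma_2)=\rank(\Pi)/9\approx p/18$. Hence Corollary 3.1 applies uniformly in $\sigma>0$.

\medskip\noindent
\textbf{Theorem 3.2.} \textit{If every population satisfies (\ref{sg}), the bound in Theorem 3.1 can be replaced by $CK^4(p/\delta)\sum_in_i^{-1}$.}

\medskip\noindent
\textbf{Remark 3.1.} Both theorems remain true with unknown means if $n_i\ge2$ and $S_i$ is the usual unbiased sample covariance matrix; see the end of A.2. Theorem 3.1 is not obtained by a union bound over the $p$ parameters. A four-wise independent sign vector with $O(p^2)$ atoms satisfies (\ref{mom}), so exponentially small probabilities are not available. The proof uses instead a deterministic reduction to matrices whose size does not depend on $p$ (Lemma A.2).

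\medskip
Fix $\alpha\in(0,1/2)$. For a class of populations with covariance matrices in $\T$, let $\delta^*$ be the infimum of those $\delta$ for which some test has both errors at separation $\delta$ at most $\alpha$ throughout the class.

\medskip\noindent
\textbf{Theorem 3.3.} \textit{Let $p\ge3$. In (b) and (c), let $n_1=\dots=n_k$.}
\begin{enumerate}
\item[(a)] \textit{Suppose that $n<p/2$ and $\delta<\lfloor p/(2n+1)\rfloor$. For every test, the suprema over normal populations of its two errors at separation $\delta$ add up to at least $1$.}
\item[(b)] \textit{For the class (\ref{sg}) with $K\ge\sqrt2$, we have $\delta^*\asymp p/n$ for all $n$ and $p$.}
\item[(c)] \textit{For normal populations and any fixed $\epsilon>0$,
\[
\delta^*\asymp\begin{cases}p/n,& n<p/2,\\ \sqrt p/n,& n\ge(1/2+\epsilon)p.\end{cases}
\]}
\end{enumerate}
\textit{The implied constants depend only on $k$, $\alpha$, $K$ and $\epsilon$.}

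\medskip\noindent
\textbf{Remark 3.2.} The alternatives used in (a) have relative eigenvalues tending to infinity. Therefore, when $n<p/2$, no finite separation in the population form of Box's own criterion guarantees nontrivial power.

\medskip\noindent
\textbf{Remark 3.3.} If the eigenvalues of the $\Sigma_i$ lie in a fixed compact subset of $(0,\infty)$, the rate $\sqrt p/n$ is attainable for normal data with equal $n_i\ge2$. One halves each group and applies the last step of A.3 with $\hat\Gamma=I$. Part (c) shows that no test keeps this rate over all of $\T$ when $n<p/2$. In that range $\phi_\delta$ is rate-optimal even among tests that assume normality.

\medskip\noindent
\textbf{Remark 3.4.} Stationarity is what makes a bounded sample size possible. For unrestricted covariance matrices and $n<p$, the conclusion of (a) holds for every $\delta<p-n$; see A.3. Detecting $\Dm\ge\epsilon p$ then needs at least $(1-\epsilon)p$ subjects.

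\section{Concluding remarks}

Stationarity and the moment condition (\ref{mom}) are enough for uniformly consistent testing of (\ref{hyp}) on an affine invariant scale, with sample sizes that do not grow with $p$. The test is rate-optimal for sub-Gaussian data, and also for normal data when $n<p/2$.

These results describe what is statistically possible. Computing (\ref{stat}) is a nonconvex problem, and we do not know a polynomial time algorithm for it. We control the size by finite-sample inequalities with unoptimized constants, and we give no limiting null distribution. We do not claim that the exponent $(r-2)/r$ in Theorem 3.1 is optimal. The normal rate in the window $0\le n-p/2=o(p)$ is also left open.

\section{Appendix}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Also $\langle A,B\rangle=\operatorname{Re}\tr(A^*B)$ and $[A,B]=AB-BA$. Projections are orthogonal. In A.1 and A.2, $C$ denotes universal constants.

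\subsection*{A.1. Proof of Theorem 3.1}

\textbf{Reduction to one sample.} We first show that
\begin{equation}\tag{A.1}
\Delta(A,A')\le4\Delta(A,B)+4\Delta(B,A').
\end{equation}
Let $N_{AB}(u)$ count the eigenvalues $\lambda$ of $A^{-1}B$ with $|\log\lambda|>u$. The min-max principle gives $N_{AA'}(2u)\le N_{AB}(u)+N_{BA'}(u)$. Integrate this against $d\tanh^2u$. Since $\Delta(A,B)=\sum_j\tanh^2(\frac12\log\lambda_j)$ and $\tanh u\le2\tanh(u/2)$ for $u\ge0$, we obtain (A.1).

Consider one group, with covariance matrix $\Sigma$, sample size $\nu$ and sample matrix $S$. Put $z_l=\Sigma^{-1/2}X_l$, $\tilde S=\nu^{-1}\sum_lz_lz_l^T$ and $Z=\tilde S-I$. For $B\in\T$, let
\[
\tilde B=\Sigma^{-1/2}B\Sigma^{-1/2},\qquad H_B=(\tilde B-I)(\tilde B+I)^{-2}.
\]
Then $\|H_B\|\le1$ and $\|H_B\|_F^2\le\Delta(\Sigma,B)$. Define
\[
\mathcal H=\{H_B:B\in\T\},\qquad \xi=\sup_{H\in\mathcal H}\{4\langle H,Z\rangle-\|H\|_F^2\}\ge0 .
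\]
Because $2S-\Sigma-B=2(S-\Sigma)-(B-\Sigma)$,
\[
-T_S(B,\Sigma)=T_S(\Sigma,B)=2\langle H_B,Z\rangle-\Delta(\Sigma,B)\le\tfrac12\{\xi-\Delta(\Sigma,B)\}.
\]
Let $\xi_i$ be the variable $\xi$ for group $i$. Under $H_0$, the choice $A=\Sigma_1$ in (\ref{stat}) gives $M^*\le\frac12\sum_i\xi_i$. In general, the choice $B=\Sigma_i$ in the $i$th term and (A.1) give
\[
M^*\ge\tfrac12\inf_A\sum_i\Delta(\Sigma_i,A)-\tfrac12\sum_i\xi_i\ge\tfrac18\Dm-\tfrac12\sum_i\xi_i .
\]
Hence each error is at most
\begin{equation}\tag{A.2}
\Prob\Big(\sum_i\xi_i\ge\delta/8\Big)\le\frac8\delta\sum_i\E\xi_i .
\end{equation}
It remains to prove that $\E\xi\le Cp\theta$, where $\theta=K^2\nu^{-(r-2)/r}$.

Stationarity enters through the next lemma. It is a form of the classical displacement structure of Toeplitz matrices; see Kailath, Kung and Morf (1979) and Sarason (2007).

\medskip\noindent
\textbf{Lemma A.1.} \textit{There is a Hermitian matrix $L$ with $p$ distinct eigenvalues, depending only on $\Sigma$, such that $\rank[L,H]\le4$ and $\rank[L,H^2]\le8$ for all $H\in\mathcal H$.}

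\medskip\noindent
\textit{Proof.} Let $u_1,\dots,u_p$ be the columns of $\Sigma^{1/2}$. Their Gram matrix is Toeplitz, so the map $u_t\mapsto u_{t+1}$, $t<p$, extends to a unitary matrix $V$. The vector $u_1$ is cyclic for $V$, so $V$ has distinct eigenvalues. Since $u_s^T\tilde Bu_t=B_{st}$, the Hermitian form $V^*\tilde BV-\tilde B$ vanishes on the span of $u_1,\dots,u_{p-1}$. Therefore $\rank[V,\tilde B]\le2$.

The rank of a commutator is unchanged when one of its arguments is inverted or shifted by a scalar. It is also subadditive under products in either argument. Choose $\zeta$ of modulus one outside the spectrum of $V$, and put $L=2\ii\zeta(\zeta I-V)^{-1}-\ii I$. This Cayley transform is Hermitian, has distinct eigenvalues, and satisfies $\rank[L,\tilde B]\le2$. The lemma follows because $H_B=Q(I-2Q)$ with $Q=(I+\tilde B)^{-1}$. \hfill$\square$

\medskip
Such matrices have off-diagonal blocks of low numerical rank; see Beckermann and Townsend (2017). We need a version of this fact with no loss in $p$ and no condition on the spacing of the eigenvalues. The random radii in its proof are a standard device from metric partitioning (Bartal, 1996).

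\medskip\noindent
\textbf{Lemma A.2.} \textit{Let $L$ be Hermitian with $p$ distinct eigenvalues, and let $2\le m\le p$ be an integer. There are at most $2p/m$ spectral projections $P_a$ of $L$, with $\sum_aP_a=I$ and $\rank P_a\le3m$, and weights $0\le\omega_{ab}\le9$ with $\sum_{a,b}\omega_{ab}\le Cp/m$, that have the following property.}

\textit{For every Hermitian $H$ with $\rank[L,H]\le8$ there are projections $U_a\preceq P_a$ of rank at most $16$ such that, with $U=\sum_aU_a$ and $N=(I-U)H(I-U)$,
\[
\|P_aNP_b\|\le\omega_{ab}\|P_aHP_b\|,\qquad\|P_aNP_b\|_F\le\omega_{ab}\|P_aHP_b\|_F .
\]}

\noindent
\textit{Proof.} \emph{The partition.} Regard the eigenvalues as points on the line, and remove them in steps. If at least $m$ points remain at step $a$, let $[c_a-h_a,c_a+h_a]$ be the leftmost shortest interval containing $m$ of them. Draw $\rho_a$ uniformly from $[h_a,2h_a]$. Remove the cell $E_a$ of all remaining points in $[c_a-\rho_a,c_a+\rho_a]$. When fewer than $m$ points remain, they form a final cell, if there are any. Let $P_a$ be the spectral projection of $E_a$.

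We have $0<h_1\le h_2\le\cdots$. Moreover,
\begin{equation}\tag{A.3}
\text{at step $a$, an interval shorter than $2h_a$ has fewer than $m$ remaining points.}
\end{equation}
So each cell has at most $3m$ points, and there are at most $p/m+1$ cells. For each step $a$ put
\[
\psi_a(x)=\frac{9h_a^2}{(x-c_a-\ii h_a)^2}.
\]
Then $|\psi_a|\le9$ on $\R$ and $|\psi_a|\ge1$ on $E_a$. Set $\omega_{aa}=1$, and $\omega_{ab}=\omega_{ba}=\max_{E_b}|\psi_a|$ for $a<b$.

\emph{The sum of the weights.} Condition on the first $a$ steps, and let $F$ be an interval of length $h_a$. A later cell that meets $F$ is of one of three kinds: it is the final cell, or it is the first whose removal interval covers $F$, or its removal interval has an endpoint in $F$. Given the past, step $b$ has an endpoint in $F$ with probability at most $2h_a/h_b$. This probability is zero unless $\operatorname{dist}(c_b,F)\le2h_b$.

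For $j\ge0$, consider the steps $b>a$ with $\operatorname{dist}(c_b,F)\le2h_b$ and $2^jh_a\le h_b<2^{j+1}h_a$. Each removes at least $m$ points from one fixed interval of length $13\cdot2^jh_a$. By (A.3), that interval has fewer than $7m$ points at the first such step. So there are at most $7$ such steps. The expected number of later cells that meet $F$ is thus at most $2+14\sum_{j\ge0}2^{-j}=30$.

Tile the line by intervals $F$ of length $h_a$. The conditional expectation of $\sum_{b>a}\omega_{ab}$ is at most $30\sum_F\sup_F|\psi_a|\le C$. There are at most $p/m$ steps, so some realization has $\sum_{a,b}\omega_{ab}\le Cp/m$. Fix it.

\emph{The projections.} Write $\Psi_a=\psi_a(L)$. The matrix $H-\Psi_a^{-1}H\Psi_a=\Psi_a^{-1}[\Psi_a,H]$ has rank at most $16$. Let $U_a$ project onto the range of $P_a\Psi_a^{-1}[\Psi_a,H]$, and take $U_a=0$ for the final cell. For $a<b$,
\[
P_aNP_b=(P_a-U_a)\,(\Psi_a^{-1}P_a)\,(P_aHP_b)\,(\Psi_aP_b)\,(P_b-U_b).
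\]
Here $\|\Psi_a^{-1}P_a\|\le1$ and $\|\Psi_aP_b\|=\omega_{ab}$, which gives both bounds. The case $a>b$ follows by taking adjoints, and the case $a=b$ is immediate. \hfill$\square$

\medskip\noindent
\textbf{Truncation.} Let $P$ be a nonrandom complex projection of rank $d$. We claim that $PZP=Z'+Z''$ with
\begin{equation}\tag{A.4}
\E\|Z'\|_F^2\le(d\theta)^2,\qquad\E\|Z''\|_1\le2d\theta .
\end{equation}
Put $y_l=Pz_l$. Apply (\ref{mom}) to the real and imaginary parts of its coordinates. Minkowski's inequality in $L^{r/2}$ gives $\E|y_l|^r\le(K^2d)^{r/2}$. Let $\tau=K^2d\,\nu^{2/r}$. Take for $Z'$ and $Z''$ the centered averages of $y_ly_l^*1\{|y_l|^2\le\tau\}$ and $y_ly_l^*1\{|y_l|^2>\tau\}$. Then
\[
\E\|Z'\|_F^2\le\nu^{-1}\tau^{2-r/2}(K^2d)^{r/2},\qquad\E\|Z''\|_1\le2\tau^{1-r/2}(K^2d)^{r/2},
\]
which is (A.4).

\medskip\noindent
\textbf{The bound on $\xi$.} If $\theta>1$, then $\E\xi\le4\E\|Z\|_1\le8p\le8p\theta$. If $p\theta\le2$, use (A.4) with $P=I$. Then $\xi\le4\|Z'\|_F^2+4\|Z''\|_1$, so $\E\xi\le16p\theta$.

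In the remaining case, $m=\lceil2/\theta\rceil$ satisfies $2\le m\le p$ and $2\le m\theta\le3$. Apply Lemma A.2 to the matrix $L$ of Lemma A.1. The $P_a$ and $\omega_{ab}$ do not depend on the data. Use (A.4) for $P_a+P_b$, or for $P_a$ if $a=b$, and compress. This gives $P_aZP_b=Z'_{ab}+Z''_{ab}$ with $\E\|Z'_{ab}\|_F^2\le C$ and $\E\|Z''_{ab}\|_1\le C$. Hence
\[
Y=\sum_{a,b}\omega_{ab}\big(\|Z'_{ab}\|_F^2+\|Z''_{ab}\|_1\big)+\sum_a\big(1+\|P_aZP_a\|\big)
\]
satisfies $\E Y\le Cp/m\le Cp\theta$. We show that $\xi\le CY$ for every realization of the data.

Let $H$ be Hermitian with $\|H\|\le1$ and $\rank[L,H]\le8$, and let $U,N$ be as in Lemma A.2. For $0<\eta\le1$,
\begin{equation}\tag{A.5}
\langle N,Z\rangle\le\sum_{a,b}\omega_{ab}\big(\|P_aHP_b\|_F\|Z'_{ab}\|_F+\|Z''_{ab}\|_1\big)\le\eta\|H\|_F^2+CY/\eta .
\end{equation}
The bound on the ranks of the $U_a$ gives
\begin{equation}\tag{A.6}
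\langle U,\tilde S+I\rangle\le32Y .
\end{equation}

Now let $H\in\mathcal H$. First apply these bounds to $H^2$ with $\eta=1$, writing $U_2,N_2$ for its matrices. We have $H^2\preceq2N_2+2U_2$, $\tr N_2\le\|H\|_F^2$ and $\|H^2\|_F\le\|H\|_F$. Therefore
\[
\langle H^2,\tilde S\rangle\le4\|H\|_F^2+CY .
\]
Next apply them to $H$. Since $H-N=UH+HU-UHU$,
\[
\pm(H-N)\preceq\eta H^2+(1+\eta^{-1})U .
\]
It follows that
\[
\langle H-N,Z\rangle\le\big\langle\eta H^2+(1+\eta^{-1})U,\ \tilde S+I\big\rangle\le5\eta\|H\|_F^2+CY/\eta .
\]
Add (A.5) and take $\eta=1/24$. We get $4\langle H,Z\rangle-\|H\|_F^2\le CY$. Thus $\E\xi\le Cp\theta$, and (A.2) proves the theorem. \hfill$\square$

\subsection*{A.2. Proof of Theorem 3.2}

By (A.2), it suffices to prove that $\E\xi\le CK^4p/\nu$.

\medskip\noindent
\textbf{Lemma A.3.} \textit{Let $\mathcal U\subset\R^N$ contain $0$ and lie in the image of a polynomial map of degree at most two on $\R^d$. For a standard normal vector $g$ and $a>0$,
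\[
\E\sup_{u\in\mathcal U}\{u^Tg-a|u|^2\}\le Cd/a .
\]}

\noindent
\textit{Proof.} By Warren (1968), $q\ge d$ quadratic polynomials on $\R^d$ have at most $(Cq/d)^d$ sign patterns. So the sets $D_u=\{(y,t):u^Ty>t\}$, $u\in\mathcal U$, form a class of VC dimension at most $Cd$. By Haussler (1995), their $\varepsilon$-packing number in $L^1$ of any probability measure is at most $(C/\varepsilon)^{Cd}$.

The standard normal measure of $D_u\triangle D_v$ is $1/\pi$ times the angle between $(u,-1)$ and $(v,-1)$. This is at least $|u-v|/(2\pi)$ if $|u|,|v|\le1$. The hypothesis on $\mathcal U$ is invariant under scaling, so Dudley's entropy bound gives $\E\sup_{u\in\mathcal U,|u|\le\rho}u^Tg\le C\rho\sqrt d$.

By scaling, assume $a=1$. Let $W_j$ be the last supremum for $\rho=2^j\sqrt d$. Gaussian concentration gives $\E W_j^4\le C(2^jd)^4$. The supremum in the lemma is at most $W_0+\sum_{j\ge1}(W_j-4^{j-1}d)_+$. The $j$th term has expectation at most $\E W_j^4/(4^{j-1}d)^3\le C4^{-j}d$. \hfill$\square$

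\medskip\noindent
\textbf{Normal data.} We use decoupling and self-bounding, in the manner of Krahmer, Mendelson and Rauhut (2014). All suprema below are over $H\in\mathcal H$.

In an eigenbasis of $L$, with eigenvalues $x_s$, we have $H_{st}=[L,H]_{st}/(x_s-x_t)$ for $s\ne t$. A matrix of rank at most $8$ is a product of complex $p\times8$ and $8\times p$ matrices. By Lemma A.1, both $\mathcal H$ and $\{H^2:H\in\mathcal H\}$ therefore lie in the image of a quadratic map on $\R^{33p}$. So do their linear images.

Let $G,G'$ be independent $p\times\nu$ standard normal matrices. By Jensen's inequality, replacing $GG^T-\nu I$ by $GG^T-G'G'^T$ can only increase the expectation of a convex function. By rotation of $(G,G')$, the latter matrix is distributed as $GG'^T+G'G^T$. Put
\[
\Lambda=\E\sup\{\|HG\|_F^2-2\nu\|H\|_F^2\}=\E\sup\{\langle H^2,GG^T-\nu I\rangle-\nu\|H\|_F^2\}<\infty .
\]
Use $\|H^2G\|_F\le\|HG\|_F$ and apply Lemma A.3 conditionally on $G$. This gives
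\[
\Lambda\le\E\sup\{2\langle H^2G,G'\rangle-\tfrac12\|H^2G\|_F^2\}+\tfrac12\Lambda\le Cp+\tfrac12\Lambda .
\]
Hence $\Lambda\le Cp$. In the same way, for $0<a\le1$,
\begin{equation}\tag{A.7}
\begin{split}
&\E\sup\{\langle H,GG^T-\nu I\rangle-a\nu\|H\|_F^2\}\\
&\qquad\le\E\sup\{2\langle HG,G'\rangle-\tfrac a2\|HG\|_F^2\}+\tfrac a2\Lambda\le Cp/a .
\end{split}
\end{equation}

\medskip\noindent
\textbf{Sub-Gaussian data.} Let $z=\Sigma^{-1/2}X$ and $g\sim N(0,I)$. We use three known results.
\begin{itemize}
\item Under (\ref{sg}), $\E f(z)\le\E f(c_0Kg)$ for every convex $f$, with a universal $c_0\ge1$ (van Handel, 2025, Theorem 1.1).
\item Suppose that $w$ takes finitely many values and $\E f(w)\le\E f(g/2)$ for every convex $f$. Then $w$ and $g$ can be coupled so that $w=\E(g\mid w)$ and the law of $g$ given $w$ has a log-concave density with respect to $N(0,I)$ (Hua, Song and Tudose, 2026, Proposition 3.3).
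\item A law with such a density has covariance matrix $\preceq I$ (Brascamp and Lieb, 1976).
\end{itemize}
Chen and Sanz-Alonso (2026) have used Gaussian convex domination to bound moments of polynomials. Here we use it for a supremum of quadratic forms.

Regard $\xi$ as a function of $Z=\tilde S-\E\tilde S$. It is $4$-Lipschitz in the trace norm, so $\E\xi$ is continuous under $L^2$ convergence of $z$. Conditional expectations of $z$ on finite $\sigma$-fields approximate $z$ in $L^2$ and inherit the convex domination. We may thus assume that $z$ takes finitely many values.

Put $\kappa=2c_0K$. We obtain i.i.d.\ pairs $(z_l,g_l)$ with $z_l=\kappa\E(g_l\mid z_l)$ and $Q_l=\operatorname{Cov}(g_l\mid z_l)\preceq I$. Let $G=(g_1,\dots,g_\nu)$ and $\bar Q=\nu^{-1}\sum_l(Q_l-\E Q_l)$. Then
\[
Z=\kappa^2\,\E\big(\nu^{-1}GG^T-I\mid z_1,\dots,z_\nu\big)-\kappa^2\bar Q,\qquad\E\|\bar Q\|_F^2\le p/\nu .
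\]
Jensen's inequality and (A.7) with $a=1/(8\kappa^2)$ give
\[
\E\xi\le\E\sup\Big\{\frac{4\kappa^2}\nu\langle H,GG^T-\nu I\rangle-\frac12\|H\|_F^2\Big\}+8\kappa^4\E\|\bar Q\|_F^2\le\frac{CK^4p}\nu .
\]
This proves the theorem. \hfill$\square$

\medskip\noindent
\textbf{Unknown means.} The unbiased sample covariance matrix is the average, over all orderings of the sample, of the second moment matrix of the $\lfloor\nu/2\rfloor$ vectors $(X_{2l}-X_{2l-1})/\sqrt2$. These vectors are centered, have covariance matrix $\Sigma$, and satisfy (\ref{mom}) or (\ref{sg}) with constant $CK$. Since $\xi$ is convex in $S$, both bounds on $\E\xi$ persist. This proves the claim in Remark 3.1.

\subsection*{A.3. Proof of Theorem 3.3}

\textbf{Part (a).} Singular Toeplitz matrices whose range contains the data are known to obstruct maximum likelihood estimation (Fuhrmann and Miller, 1988). We use a mixture of singular models that has a density.

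Let $s=\lfloor p/(2n+1)\rfloor\ge1$, and write $p-s=2q+e$ with $e\in\{0,1\}$. Then $q\ge ns$. Draw $\vartheta$ uniformly from $\{0<\vartheta_1<\dots<\vartheta_q<\pi\}$, and put $\zeta_j=\exp(\ii\vartheta_j)$. Define
\[
Y_l(t)=e\,c_{l0}+\sum_{j=1}^q\operatorname{Re}(c_{lj}\zeta_j^t),\qquad0\le t<p,\quad1\le l\le n,
\]
where the $c_{l0}$ and the real and imaginary parts of the $c_{lj}$ are independent $N(0,1)$ variables. Given $\vartheta$, the $Y_l$ are i.i.d.\ normal vectors with a Toeplitz covariance matrix $\Gamma_\vartheta$ of rank $p-s$.

We claim that $Y=(Y_1,\dots,Y_n)$ has a density on $\R^{np}$. Let
\[
f(x)=(x-1)^e\prod_j(x-\zeta_j)(x-\bar\zeta_j)=\sum_uf_ux^u,
\]
and define $F:\R^p\to\R^s$ by $(Fy)(t)=\sum_uf_uy(t+u)$, $0\le t<s$. This map is onto, and its kernel is the range of $\Gamma_\vartheta$. The derivatives of $Y$ with respect to the coefficients $c$ therefore span $(\ker F)^n$. Also
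\[
\Big(F\frac{\partial Y_l}{\partial\vartheta_j}\Big)(t)=\operatorname{Re}\big\{\ii c_{lj}\zeta_jf'(\zeta_j)\zeta_j^t\big\}.
\]
Choose disjoint sets $J_1,\dots,J_n\subset\{1,\dots,q\}$ of size $s$. Take $c_{lj}=1/(\ii\zeta_jf'(\zeta_j))$ for $j\in J_l$, and $c_{lj}=0$ otherwise. The last display is then $\cos(t\vartheta_j)$ for $j\in J_l$ and zero otherwise. The $s$ vectors $(\cos t\vartheta_j)_{0\le t<s}$, $j\in J_l$, are linearly independent, because $\cos t\vartheta$ is a polynomial of degree $t$ in $\cos\vartheta$.

So the differential of $(\vartheta,c)\mapsto Y$ is onto at one point. By analyticity it is onto almost everywhere. The claim follows from the implicit function theorem.

Now add independent normal white noise to the $Y_l$. In the first experiment its variance is $\sigma^2$ in every group. In the second it is $\sigma$ in group $1$ and $\sigma^2$ in the others. Translation is continuous in $L^1$, so both laws converge in total variation to that of $Y$ as $\sigma\to0$.

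The first law is a mixture of normal null models. The second is a mixture of normal models with $\Sigma_1=\Gamma_\vartheta+\sigma I$ and $\Sigma_2=\Gamma_\vartheta+\sigma^2I$. Here $\Sigma_2^{-1}\Sigma_1$ has $s$ eigenvalues equal to $1/\sigma$. Thus, for small $\sigma$ and every $\vartheta$,
\[
\Dm\ge s\Big(\frac{1-\sigma}{1+\sigma}\Big)^2>\delta .
\]
The sum of the two maximal errors is at least one minus the total variation distance between the mixtures. This proves (a).

For Remark 3.4, take instead $Y=GW$, where $G$ and $W$ are independent standard normal matrices of sizes $p\times n$ and $n\times n$. Given $G$, the columns of $Y$ are i.i.d.\ $N(0,GG^T)$, and $GG^T$ has rank $n$. Given $W$, the matrix $Y$ has a density. The same argument applies with $s=p-n$.

\medskip\noindent
\textbf{Part (b).} From now on constants may depend on $k,\alpha,K,\epsilon$. The upper bound is Theorem 3.2. For the lower bound let $X=\eta g$, where $\eta\in\{1,\sqrt2\}$ is independent of $g\sim N(0,I)$. This satisfies (\ref{sg}) with $K=\sqrt2$. Under the null let $\Prob(\eta=\sqrt2)=1/2$. Under the alternative change this probability in group $1$ to $1/2+t$, with $t=c/\sqrt{n_1}$. For small $c$ the total variation distance is below $1-2\alpha$, while $\Dm=pt^2/(3+t)^2\asymp p/n$.

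\medskip\noindent
\textbf{Part (c).} The case $n<p/2$ follows from Theorem 3.2 and part (a), since $\lfloor p/(2n+1)\rfloor\ge p/(6n)$. Assume that $n\ge(1/2+\epsilon)p$.

\emph{Lower bound.} We use the usual random sign mixture. For $1\le j<p/2$, let $\Pi_j$ be the circulant projection of rank two onto the frequencies $\pm2\pi j/p$. Take $\Sigma_1=I+t\sum_j\varepsilon_j\Pi_j$, with independent signs $\varepsilon_j$ and $t^2=c/(n_1\sqrt p)$, and take $\Sigma_i=I$ for $i>1$. Against the null model $\Sigma_i\equiv I$, the likelihood ratio has second moment
\[
\prod_{1\le j<p/2}\frac{(1-t^2)^{-n_1}+(1+t^2)^{-n_1}}2\le\exp(Cpn_1^2t^4)=\exp(Cc^2).
\]
For small $c$ the total variation distance is below $1-2\alpha$, while $\Dm\ge(p-2)t^2/9\asymp\sqrt p/n$.

\emph{Upper bound.} We may assume that $\epsilon\le1/2$, and that $p$ is large, because Theorem 3.2 covers bounded $p$. Since $p/n_i\le2k$, there is a constant $D\ge1$ such that both errors of $\phi_D$ at separation $D$ are at most $\alpha/2$. We shall reject when $\phi_D$ or a second test rejects. For the second test we may therefore assume that $\Dm\le D$.

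Set aside two subsamples of size $\lfloor\epsilon n/(8k)\rfloor$ from each group. This leaves $N\ge(1+\epsilon)\lceil p/2\rceil$ observations in all, with pooled second moment matrix $S_0$. Let $J$ be the matrix that reverses the coordinates, and put
\[
\hat\Gamma=\tfrac12(S_0+JS_0J),\qquad\bar\Sigma=\frac1k\sum_i\Sigma_i,\qquad A_i=\bar\Sigma^{-1/2}\Sigma_i\bar\Sigma^{-1/2}\preceq kI .
\]
The matrix $\hat\Gamma$ is the forward-backward estimator (Nitzberg, 1980). We claim that, uniformly over $\Dm\le D$, with probability tending to one as $p\to\infty$,
\begin{equation}\tag{A.8}
c\bar\Sigma\preceq\hat\Gamma\preceq C\bar\Sigma .
\end{equation}

Each matrix $\Sigma_j^{-1}\Sigma_i$ has at most $9D$ eigenvalues below $1/2$. By the min-max principle, each $A_i$ has at most $9kD$ such eigenvalues. The corresponding eigenvectors of $A_1,\dots,A_k$ span a space $\mathcal E$ of bounded dimension.

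Let $W$ be the $N\times p$ matrix whose rows are the retained observations, each multiplied by $\bar\Sigma^{-1/2}$. Then $\E W^TW=NI$. With probability tending to one, $\|W\|\le C_1\sqrt N$ by the standard bound for Gaussian matrices, and $|Wa|\ge\sqrt N|a|/2$ on $\mathcal E$ by Chebyshev's inequality. On this event $|Wa|\ge\sqrt N/4$ for all unit vectors $a$ within a small constant distance $\eta$ of $\mathcal E$.

Every other unit vector has $a^TA_ia\ge\eta^2/2$ for all $i$. The coordinates of $Wa$ are then independent with bounded densities, so $\Prob(|Wa|\le2t\sqrt N)\le(C_2t)^N$. In either eigenspace of $J$, the set of these unit vectors has a $(t/C_1)$-net of size at most $(C_3/t)^{\lceil p/2\rceil}$. Since $N\ge(1+\epsilon)\lceil p/2\rceil$, the union bound is at most $2^{-N}$ for a small constant $t$.

Thus, with probability tending to one, $t\sqrt N\le|Wa|\le C_1\sqrt N$ on the unit spheres of both eigenspaces. The matrix $\bar\Sigma$ commutes with $J$, so $\bar\Sigma^{-1/2}\hat\Gamma\bar\Sigma^{-1/2}$ is the block diagonal part of $W^TW/N$ with respect to these eigenspaces. This proves (A.8).

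Next, $\max_{i,j}\|A_i-A_j\|_F^2\ge\Dm/(4D)$. This is clear if the maximum exceeds $1/4$. Otherwise every $A_i\succeq I/2$, since the $A_i$ average to $I$, and then $\Delta(\Sigma_i,\Sigma_j)\le\|A_i-A_j\|_F^2$. On the event (A.8), the matrices $\mu_{ij}=\hat\Gamma^{-1/2}(\Sigma_i-\Sigma_j)\hat\Gamma^{-1/2}$ therefore satisfy $\max_{i,j}\|\mu_{ij}\|_F^2\ge c\Dm$.

Finally, let $\mathcal P$ be the Frobenius projection onto the $p$-dimensional space of matrices $\hat\Gamma^{-1/2}B\hat\Gamma^{-1/2}$ with $B$ symmetric Toeplitz. Let $S_i'$ and $S_i''$ be the second moment matrices of the two subsamples of group $i$. Put
\[
V'_{ij}=\mathcal P\big\{\hat\Gamma^{-1/2}(S'_i-S'_j)\hat\Gamma^{-1/2}\big\},
\]
and define $V''_{ij}$ likewise. Condition on a value of $\hat\Gamma$ that satisfies (A.8). Then $V'_{ij}$ and $V''_{ij}$ are independent, with mean $\mu_{ij}$ and covariance operators of rank at most $p$ and norm at most $C/n$. Hence $\langle V'_{ij},V''_{ij}\rangle$ has mean $\|\mu_{ij}\|_F^2$ and variance at most $C(p/n^2+\|\mu_{ij}\|_F^2/n)$.

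The second test rejects when $\max_{i<j}\langle V'_{ij},V''_{ij}\rangle>C_4\sqrt p/n$. Choose $C_4$ and then $C_5$ large. By Chebyshev's inequality and (A.8), its size is at most $\alpha/2$, and its power is at least $1-\alpha$ when $C_5\sqrt p/n\le\Dm\le D$. Combining it with $\phi_D$ gives $\delta^*\le C_5\sqrt p/n$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmad, M. R. (2017). Testing homogeneity of several covariance matrices and multi-sample sphericity for high-dimensional data under non-normality. \emph{Comm. Statist. Theory Methods} 46.

Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207.

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. \emph{Proc. FOCS}.

Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38.

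Box, G. E. P. (1949). A general distribution theory for a class of likelihood criteria. \emph{Biometrika} 36.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Butucea, C. and Zgheib, R. (2016). Sharp minimax tests for large Toeplitz covariance matrices with repeated observations. \emph{J. Multivariate Anal.} 146.

Chen, J. and Sanz-Alonso, D. (2026). Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.

Dette, H. and Paparoditis, E. (2009). Bootstrapping frequency domain tests in multivariate time series with an application to comparing spectral densities. \emph{J. R. Stat. Soc. B} 71.

D\"ornemann, N. (2022). Likelihood ratio tests under model misspecification in high dimensions. arXiv:2203.05423.

Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. \emph{Proc. SODA}.

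Fuhrmann, D. R. and Miller, M. I. (1988). On the existence of positive-definite maximum-likelihood estimates of structured covariance matrices. \emph{IEEE Trans. Inform. Theory} 34.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69.

Hua, D., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

Kailath, T., Kung, S.-Y. and Morf, M. (1979). Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.} 68.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. \emph{Ann. Statist.} 40.

Nadin, I., Krivobokova, T. and Enikeeva, F. (2026). Nonparametric two sample test of spectral densities. arXiv:2602.10774.

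Nagao, H. (1973). On some test criteria for covariance matrix. \emph{Ann. Statist.} 1.

Nitzberg, R. (1980). Application of maximum likelihood estimation of persymmetric covariance matrices to adaptive processing. \emph{IEEE Trans. Aerosp. Electron. Syst.} 16.

Qayed, A. and Han, D. (2020). Homogeneity test of several high-dimensional covariance matrices for stationary processes under non-normality. arXiv:2008.09259.

Sarason, D. (2007). Algebraic properties of truncated Toeplitz operators. \emph{Oper. Matrices} 1.

Schott, J. R. (2007). A test for the equality of covariance matrices when the dimension is large relative to the sample sizes. \emph{Comput. Statist. Data Anal.} 51.

Srivastava, M. S. and Yanagihara, H. (2010). Testing the equality of several covariance matrices with fewer observations than the dimension. \emph{J. Multivariate Anal.} 101.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

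Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102.
\par}
\end{document}
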